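# From Gradient Rank to Update Stable Rank: Worst-Case Bounds for Adam and Their Consequences for Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent theory for data selection sizes the training subset by the dimension of the gradient trajectory, on the ground that parameter updates are linear combinations of gradients. Adam does not have this property. We study how much of the connection survives. Suppose the gradients span $r$ dimensions and have entries of magnitude at most $G$, and let $\varepsilon>0$ be the optimizer's stabilizing constant. For RMSProp, and for Adam with fixed $\beta_1^2<\beta_2<1$, we prove that under non-increasing learning rates the matrix of updates has stable rank $O(r^2\log(2+G/\varepsilon))$. The bound depends on neither the number of parameters nor the number of steps. Conversely, for every $\delta>0$, $r\ge2$ and $G/\varepsilon\ge r^{C_\delta}$, we construct a smooth nonconvex objective in high dimension on which full-batch Adam reaches stable rank $\Omega_\delta(r^{2-\delta}\log(G/\varepsilon))$ at every sufficiently small constant learning rate. The rank of the gradients cannot be replaced by their stable rank, which can stay constant while that of the updates is linear in the number of parameters. Both examples yield lower bounds on the size of any weighted subset that approximates the loss throughout the ellipsoid generated by the updates.

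## 1 Introduction

**Data selection** replaces a training set by a small weighted subset with nearly the same objective function. The approximation is only needed in the region that training explores, so the sample size can be tied to the dimension of that region (Huang et al., 2021). The SRS-Sampling paper [SRS] measures this dimension by the stable rank of the Gradient Trajectory matrix (GT matrix), whose rows are the successive gradients. Its Theorem 1 states a sample size that is linear in this stable rank.

The step from gradients to parameters in [SRS] uses the fact that every update lies in the span of the past gradients. This is true for SGD, the optimizer in its theorems. Its experiments, however, use AdamW by default. Adam and AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019) divide each coordinate by its own running root mean square, which moves the update out of that span. Exact rank says little about the outcome, since an entrywise square root can already turn a low-rank matrix into one of full rank. Gurung & Campbell (2026) meet this obstacle when bounding the rank of a single Adam update.

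The closest quantitative result comes from communication complexity. Forster (2002) proved that if a $T\times d$ matrix has rank $r$ and no zero entry, then its matrix of signs has spectral norm at least $\sqrt{Td}/r$. In our terms, sign descent with a constant learning rate turns gradient rank $r$ into update stable rank at most $r^2$. Razborov & Sherstov (2010) extended the theorem to real matrices, but their bound is informative only if at most about a $1/r$ fraction of the entries are small. Almost all entries of Adam's updates can be small, and each entry depends on the whole history of its coordinate.

### 1.1 The Challenges and Our Contributions

We ask how far the argument of [SRS] can be extended to the optimizer used in its experiments:

*If the gradient trajectory is low-dimensional, how large can the stable rank of Adam's updates be?*

There are two difficulties. **First**, coordinates cross the threshold $\varepsilon$ at different times, and one large gradient suppresses a coordinate for many later steps. An upper bound must handle both effects without paying for each separately. **Second**, a lower bound must use gradients of limited magnitude, and they must be the gradients of one objective along Adam's own path.

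Let $r$ be the rank of the GT matrix and $G$ a bound on its entries. We prove the following.

- **An upper bound (Theorem 1).** For non-increasing learning rates and fixed $\beta_1^2<\beta_2<1$, the updates have stable rank $O(r^2\log(2+G/\varepsilon))$ for every gradient sequence. For RMSProp the constant is absolute.
- **A nearly matching lower bound (Theorem 2).** If $r\ge2$ and $G/\varepsilon\ge r^{C_\delta}$, there is a smooth objective on which the stable rank is $\Omega_\delta(r^{2-\delta}\log(G/\varepsilon))$. So the exponent $2$ is optimal, and for each fixed $r\ge2$ the worst case is $\Theta(\log(G/\varepsilon))$ as $G/\varepsilon\to\infty$.
- **No bound from the stable rank alone (Theorem 3).** With $d$ parameters and $G\ge\varepsilon$, the GT matrix can have stable rank at most $82$ while the updates have stable rank at least $d/18$.
- **Sample size (Corollary 2).** In these two examples, approximating the loss on the ellipsoid generated by the updates requires $\Omega_\delta(r^{2-\delta}\log(G/\varepsilon))$ and $\Omega(d)$ samples respectively, for any selection method.

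## 2 Preliminaries

Let $g_1,\dots,g_T\in\mathbb R^d$ be the gradients given to the optimizer. The **GT matrix** $D\in\mathbb R^{T\times d}$ has these vectors as its rows. We assume $D\neq0$.

**Assumption 1** (Bounded gradients). *Every entry of $D$ has magnitude at most $G$.*

Fix $\varepsilon>0$ and $\beta_1,\beta_2\in[0,1)$. Starting from $m_0=v_0=0$, **Adam** computes, coordinate by coordinate,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad u_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\varepsilon},\tag{1}$$

where $\hat m_t=m_t/(1-\beta_1^t)$ and $\hat v_t=v_t/(1-\beta_2^t)$. It then sets $\theta_{t+1}=\theta_t-\eta_tu_t$. **RMSProp** uses $\hat m_t=g_t$ and $\hat v_t=v_t$. **AdaGrad** uses $\hat m_t=g_t$ and $\hat v_t=\sum_{k\le t}g_k^2$.

**Definition 1** (Update matrix). *The update matrix $U\in\mathbb R^{T\times d}$ has rows $\eta_tu_t$. Its stable rank is $\mathrm{sr}(U)=\|U\|_F^2/\|U\|_2^2$. With singular values $\sigma_1\ge\sigma_2\ge\cdots$, we say that $U$ has $k$ principal directions if $\sigma_k(U)\ge\sigma_1(U)/3$. In that case $\mathrm{sr}(U)\ge k/9$.*

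**Remark 1.** For SGD with a constant learning rate, $U=\eta D$, so $\mathrm{sr}(U)$ is exactly the quantity used in [SRS]. AdamW also rescales $\theta_t$ at each step, so its iterates lie in the span of $\theta_1$ and the rows of $U$. Our upper bound applies to this $U$ unchanged. Our examples use no weight decay.

The examples have the following form, which excludes gradient noise and large steps as causes of the effect.

**Definition 2** (Smooth instance). *A smooth instance consists of a horizon $S>0$ and a $C^\infty$ function $F:\mathbb R^d\to\mathbb R$ that is bounded together with its first two derivatives. Its run with constant learning rate $\eta$ starts at $\theta_1=0$, uses $g_t=\nabla F(\theta_t)$, and lasts $T=\lfloor S/\eta\rfloor$ steps.*

## 3 Method

This section describes the lower-bound construction. When the gradient changes slowly, (1) reduces to

$$u_t\approx\phi(g_t/\varepsilon),\qquad \phi(z)=\frac{z}{1+|z|},$$

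where $\phi$ acts entrywise. We therefore look for a low-rank matrix $E$, with entries at most $G/\varepsilon$ in magnitude, such that $\phi(E)$ has many comparable singular values.

**A quadratic gain from signs.** Fix an integer $b\ge1$. Index rows and columns by pairs $(x,s)$ with $x\in\{0,\dots,b-1\}$ and $s=(s_0,\dots,s_{2b-2})\in\{\pm1\}^{2b-1}$. Define

$$A_1[(x,s),(y,s')]=2\sum_{k=0}^{2b-2}\big(s_k\,8^{2kx-k^2}\big)\big(s'_k\,8^{2ky}\big).\tag{2}$$

The rank is at most $2b-1$. The term $k=x+y$ dominates the sum, and after taking signs each of the $b^2$ pairs $(x,y)$ contributes its own singular direction. The entries of $A_1$ grow rapidly with $b$, so we keep $b$ small and take a Kronecker power.

**A logarithmic gain from scales.** We next arrange rescaled copies of this matrix in a $J\times J$ array. The scale factors form a rank-one matrix, so the rank does not increase. Blocks below the diagonal have tiny entries. We repeat rows and columns so that blocks above the diagonal have comparatively few entries. After applying $\phi$, only the $J$ diagonal blocks matter.

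---

**Algorithm 1** Hard Gradient Matrix

**Input:** integers $b,p,J\ge1$.

1. Let $A=A_1^{\otimes p}$, $\;W=\big(3\cdot8^{4(b-1)^2}\big)^p$, $\;a=10b^p$ and $\Lambda=a^3W$.
2. Form the block matrix whose $(\alpha,\gamma)$ block is $a\Lambda^{\gamma-\alpha}A$, for $1\le\alpha,\gamma\le J$.
3. Take $a^{2\alpha}$ copies of each row in block row $\alpha$, and $a^{2(J-\gamma)}$ copies of each column in block column $\gamma$.

**Output:** the resulting matrix $E$.

---

**From a matrix to an objective.** We add one parameter that moves at a constant speed and serves as a clock. The objective presents the rows of $\varepsilon E$ as gradients, one after another, as the clock advances. This adds one to the rank (Lemma 5).

## 4 Theoretical Analysis

Section 4.1 gives the upper bound, Section 4.2 the lower bounds, and Section 4.3 the consequence for data selection. Complete proofs are in Appendix B.

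### 4.1 Low-Rank Gradients Give Updates of Low Stable Rank

**Theorem 1.** *Suppose Assumption 1 holds, $\mathrm{rank}(D)\le r$, and $\eta_1\ge\dots\ge\eta_T>0$. Then*

$$\mathrm{sr}(U)\le C\,r^2\ln\!\big(2+G^2/\varepsilon^2\big).\tag{3}$$

*For RMSProp one may take $C=40$. For Adam with $\beta_1^2<\beta_2$ and $q=\beta_1/\sqrt{\beta_2}$, one may take*

$$C=\frac{40(1+q)^2}{(1-q)^2(1-\beta_1)^2(1-\beta_2)}.$$

*For AdaGrad, (3) holds with $C=40$ and $TG^2$ in place of $G^2$.*

The gradients may be stochastic or adversarial. We outline the proof here and give the details in Sections B.1 and B.2.

*Reweighting the coordinates.* At scale $j$ we shrink columns until every leverage score is at most $2^{-j}$. Let $H_j$ be the set of shrunken columns. Let $\ell_j$ be the decrease, from scale $j$ to scale $j+1$, in the log-determinant of a regularized Gram matrix. Then

$$|H_j|\le2^j\min\{r,2\ell_j\},\qquad \sum_j\ell_j\le r\ln(2+G^2/\varepsilon^2).$$

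*Handling the memory.* Enlarging one gradient can reduce the later updates, so the squared norm of a column of $U$ is not monotone in the gradient magnitudes. We bound it by a logarithmic potential that is monotone. One value $\Phi_j$ of this potential then controls every column outside $H_j$.

*Comparing adjacent scales.* The main estimate is

$$\Phi_j-\Phi_{j+1}\le2^{1-j}(2r+\ell_j)\|U\|_2^2 .$$

It charges the memory of the optimizer to the same log-determinant that counts the scales. Multiplying by $|H_{j+1}|$ and summing over $j$ therefore produces only one logarithm.

The rank condition need only hold approximately.

**Corollary 1.** *Consider RMSProp, or Adam with $\beta_1^2<\beta_2$, at a constant learning rate. Let $k$ be the right side of (3). There is $c>0$, depending only on $\beta_1,\beta_2$, with the following property. If $D$ and $D'$ both satisfy Assumption 1, $\mathrm{rank}(D')\le r$, and*

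$$\|D-D'\|_F\le \frac{c\,\|D'\|_F}{(1+G/\varepsilon)\sqrt k},$$

*then the update matrix produced by $D$ has stable rank at most $9k$.*

### 4.2 Lower Bounds on Smooth Objectives

Both theorems below hold for RMSProp and for Adam with any $\beta_1,\beta_2\in[0,1)$.

**Theorem 2.** *Let $r\ge2$ and $p\ge1$ be integers with $\ln(G/\varepsilon)\ge9p\,r^{2/p}$. There is a smooth instance, in some finite dimension, such that for every sufficiently small $\eta$, Assumption 1 holds, $\mathrm{rank}(D)\le r$, and $U$ has $k$ principal directions with*

$$k\ \ge\ \frac{r^{2-2/p}}{72\,p\,9^p}\,\ln(G/\varepsilon).\tag{4}$$

*In particular, suitable choices of $p$ give the following.*

1. *For each $\delta>0$ there are $c_\delta,C_\delta>0$ such that $\mathrm{sr}(U)\ge c_\delta\, r^{2-\delta}\ln(G/\varepsilon)$ whenever $G/\varepsilon\ge r^{C_\delta}$.*
2. *There is an absolute constant $C'$ such that $\mathrm{sr}(U)\ge r^2e^{-C'\sqrt{\ln r}}\ln(G/\varepsilon)$ whenever $\ln(G/\varepsilon)\ge e^{C'\sqrt{\ln r}}$.*

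Theorem 1 uses the rank of $D$, whereas [SRS] uses its stable rank. The next theorem shows that the stable rank is not enough.

**Theorem 3.** *Let $G\ge\varepsilon$ and $d=3^p+1$ for an integer $p\ge1$. There is a smooth instance in $\mathbb R^d$ such that for every sufficiently small $\eta$, Assumption 1 holds, $\mathrm{sr}(D)\le82$, and $U$ has $d/2$ principal directions.*

In this example the gradients have a large common mean, which keeps their stable rank small. The map $\phi$ cancels that mean and leaves a flat spectrum. Both theorems are proved in Sections B.3 and B.4.

### 4.3 Sample Size for Loss Approximation

The guarantee in [SRS] is uniform over a region that contains the trajectory. We take this region to be the ellipsoid generated by the updates,

$$\mathbb T(U)=\{\theta_1+U^\top c:\ \|c\|_2\le\sqrt T\}.$$

It contains every iterate, its axes are proportional to the singular values of $U$, and its radius is $R=\sqrt T\|U\|_2$.

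Apart from the dimension and the accuracy, the sample size in [SRS] depends on the ratio $(\hbar+MR+LR^2)/m$. Here $\hbar$ is the initial objective value, $M$ is the largest initial per-sample gradient norm, $L$ is the per-sample smoothness constant, and $m$ is the minimum of the objective on the ball of radius $R$. We keep this ratio bounded.

**Corollary 2.** *Take a run of a smooth instance $F$ for which $U$ has $k\ge2$ principal directions. There are positive smooth losses $f_1,\dots,f_n$ such that:*

1. *their average $\bar f$ equals $F$ plus a constant, so full-batch training produces the same run;*
2. *$(\hbar+MR+LR^2)/m$ is at most an absolute constant;*
3. *if $\frac1n\sum_i\mu_if_i(\theta)\in(1\pm\frac13)\bar f(\theta)$ for all $\theta\in\mathbb T(U)$, then more than $k/2$ of the weights $\mu_i$ are nonzero.*

For full-batch gradient descent with gradient rank $r$, the region $\mathbb T(U)$ has dimension at most $r$. The net argument of Huang et al. (2021) and [SRS] then gives $\tilde O(r)$ samples at constant accuracy and bounded ratio. For Adam, Theorem 2 raises the worst-case requirement to $\Omega_\delta(r^{2-\delta}\log(G/\varepsilon))$ when $G/\varepsilon\ge r^{C_\delta}$. By Theorem 3, more than $d/4$ samples can be necessary even when $\mathrm{sr}(D)\le82$.

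## 5 Conclusion

Under the hypotheses of Theorem 1, low-rank gradients force Adam's updates to have low stable rank. For large $G/\varepsilon$, the worst-case cost is nearly quadratic in the rank and logarithmic in $G/\varepsilon$. Low stable rank of the gradients gives no such guarantee.

A factor $e^{O(\sqrt{\ln r})}$ remains between Theorem 1 and Theorem 2(2), and we have not optimized the dependence on $\beta_1,\beta_2$. Our examples are nonconvex and very high-dimensional. Corollary 2 concerns uniform loss approximation, so it does not contradict the test accuracies reported in [SRS].

## References

[SRS] *Bridging Between Stable Rank and Data Selection: A Novel Sampling Method for Fast Training of Deep Neural Networks.* Manuscript.

N. Alon, S. Moran, A. Yehudayoff. Sign rank versus VC dimension. *COLT*, 2016.

F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.

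S. Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250, 2024.

M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

R. Cosson, A. Jadbabaie, A. Makur, A. Reisizadeh, D. Shah. Gradient descent for low-rank functions. arXiv:2206.08257, 2022.

A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. *TMLR*, 2022.

J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. *JCSS*, 2004.

V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.

J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

G. Gur-Ari, D. Roberts, E. Dyer. Gradient descent happens in a tiny subspace. arXiv:1812.04754, 2018.

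A. Gurung, J. Campbell. Bi-phase training: learning efficiently from scratch. arXiv:2610.37934, 2026.

J. Huang, R. Huang, W. Liu, N. Freris, H. Ding. A novel sequential coreset method for gradient descent algorithms. *ICML*, 2021.

D. Kingma, J. Ba. Adam: a method for stochastic optimization. *ICLR*, 2015.

I. Loshchilov, F. Hutter. Decoupled weight decay regularization. *ICLR*, 2019.

C. Ma, L. Wu, W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. *MSML*, 2021.

A. Razborov, A. Sherstov. The sign-rank of AC⁰. *SIAM J. Computing*, 2010.

D. Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136, 2026.

M. Udell, A. Townsend. Why are big data matrices approximately low rank? *SIAM J. Mathematics of Data Science*, 2019.

## A Other Related Works

**Low-rank structure in training.** Gur-Ari et al. (2018) observed that gradients concentrate in a small subspace, and Cosson et al. (2022) exploited such structure algorithmically. Singh (2026) showed that coordinate-wise optimizers can lose the low-rank bias of gradient descent in matrix sensing. That work concerns the learned weight matrix, whereas ours concerns the sequence of updates.

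**Entrywise functions of low-rank matrices.** Udell & Townsend (2019) and Budzinskiy (2024) study low-rank approximation of function-generated matrices in the maximum norm. We bound the ratio of the Frobenius and spectral norms, uniformly in the size of the matrix, and our nonlinearity has memory. Alon et al. (2016) use Kronecker powers to obtain Hadamard matrices of order $4^p$ as signs of matrices of rank $3^p$. This corresponds to stable rank about $r^{1.26}$.

**Sources of the techniques.** Testing a matrix against a rescaled low-rank matrix with the same signs is Forster's idea. Lemma 1 is a nested, regularized form of the leverage-score reweighting of Cohen et al. (2015), with a determinant count in the spirit of Dunagan & Vempala (2004). Bounding adaptive steps by a telescoping logarithm is standard (Défossez et al., 2022). The use of a strictly convex quadratic to isolate one index in (2) goes back to Behrend (1946). The small-step limit of Adam in Lemma 5 appears in Ma et al. (2021). Corollary 2 follows the usual method of attaching subsets of the data to the points of a packing (Feldman, 2016).

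## B Proofs

### B.1 A Stable Rank Bound for Normalized Low-Rank Matrices

**Theorem 4.** *Let $P\in\mathbb R^{T\times d}$ have rank $r\ge1$. Let $\beta\in[0,1]$ and $\eta_1\ge\dots\ge\eta_T>0$. Define $Q_{0i}=0$ and $Q_{ti}=\beta Q_{t-1,i}+P_{ti}^2$, and suppose $Q_{ti}\le K^2$ for all $t,i$. If*

$$U_{ti}=\gamma_{ti}\,\frac{\eta_tP_{ti}}{\sqrt{1+Q_{ti}}},\qquad 1\le\gamma_{ti}\le\Gamma,\tag{5}$$

*then $\mathrm{sr}(U)\le20\,\Gamma^2r^2\ln(2+K^2)$.*

Delete the zero columns of $P$. Write $P_{ti}=\langle a_t,x_i\rangle$, where the vectors $x_i$ are nonzero and span $\mathbb R^r$. Put $\lambda=1/(1+K^2)$. For $w\in[0,1]^d$ let

$$N(w)=\sum_i(\lambda+w_i)\,x_ix_i^\top\succ0 .$$

**Lemma 1** (Nested reweighting). *There are vectors $\mathbf 1=w^{(0)}\ge w^{(1)}\ge\cdots\ge0$ with the following properties. Set*

$$N_j=N(w^{(j)}),\qquad H_j=\{i:w_i^{(j)}<1\},\qquad \ell_j=\ln\det N_j-\ln\det N_{j+1}\ge0 .$$

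*Then every $i$ belongs to $H_j$ for large $j$, and*

$$w_i^{(j)}\,x_i^\top N_j^{-1}x_i\le2^{-j},\qquad |H_j|\le2^j\min\{r,2\ell_j\},\qquad \sum_{j\ge0}\ell_j\le r\ln(2+K^2).\tag{6}$$

*Proof.* Define

$$\Psi_j(w)_i=\min\Big\{1,\ \frac{2^{-j}}{x_i^\top N(w)^{-1}x_i}\Big\}.$$

Each $\Psi_j$ is a continuous, order-preserving map of $[0,1]^d$ to itself, and $\Psi_{j+1}\le\Psi_j$. Since $N(\mathbf 1)\succeq x_ix_i^\top$ for every $i$, the vector $\mathbf 1$ is a fixed point of $\Psi_0$.

Suppose $w^{(j)}$ is a fixed point of $\Psi_j$. Then $\Psi_{j+1}(w^{(j)})\le w^{(j)}$, so the iterates of $\Psi_{j+1}$ starting from $w^{(j)}$ decrease to a fixed point. Call it $w^{(j+1)}$.

The fixed-point equation gives the first inequality in (6), with equality for $i\in H_j$. Since $N_j\preceq N(\mathbf 1)$, it also gives $w_i^{(j)}\to0$. Summing the equalities over $H_j$ yields

$$2^{-j}|H_j|\le\sum_i(\lambda+w^{(j)}_i)\,x_i^\top N_j^{-1}x_i=r .$$

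For $i\in H_j$, the relation $N_{j+1}\preceq N_j$ implies

$$w_i^{(j+1)}\le\frac{2^{-j-1}}{x_i^\top N_j^{-1}x_i}=\frac{w_i^{(j)}}2 .$$

Apply $-\ln z\ge1-z$ to the eigenvalues of $N_j^{-1/2}N_{j+1}N_j^{-1/2}$. This gives

$$\ell_j\ge\mathrm{tr}\big(N_j^{-1}(N_j-N_{j+1})\big)=\sum_i\big(w_i^{(j)}-w_i^{(j+1)}\big)x_i^\top N_j^{-1}x_i\ge2^{-j-1}|H_j| .$$

Finally, $N_j\succeq\frac{\lambda}{1+\lambda}N_0$ for every $j$, and $(1+\lambda)/\lambda=2+K^2$. The last inequality in (6) follows by telescoping. $\square$

For a nonnegative sequence $b=(b_1,\dots,b_T)$, define

$$B_0=0,\qquad B_t=\beta B_{t-1}+b_t,\qquad \rho_t=\frac{b_t}{1+\beta B_{t-1}},\qquad \Phi(b)=\sum_t\eta_t^2\ln(1+\rho_t).$$

**Lemma 2** (Monotone potential). *We have $\sum_t\eta_t^2\,b_t/(1+B_t)\le\Phi(b)$. Moreover, $\Phi$ is nondecreasing in each $b_t$.*

*Proof.* The first claim holds because $b_t/(1+B_t)=\rho_t/(1+\rho_t)\le\ln(1+\rho_t)$.

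For the second, note that $1+\rho_t=(1+B_t)/(1+\beta B_{t-1})$. With $\eta_{T+1}=0$, this gives

$$\Phi(b)=\sum_{t=1}^T\Big(\eta_t^2\ln(1+B_t)-\eta_{t+1}^2\ln(1+\beta B_t)\Big).$$

Each summand is nondecreasing in $B_t$, since $\eta_{t+1}\le\eta_t$ and $\beta/(1+\beta B_t)\le1/(1+B_t)$. Each $B_t$ is nondecreasing in $b$. $\square$

Now put $b_t^{(j)}=2^{-j}a_t^\top N_ja_t$. Let $B_t^{(j)}$, $\rho_t^{(j)}$ and $\Phi_j$ be the associated quantities. By Lemma 2, $\Phi_j$ decreases to $0$. The Cauchy–Schwarz inequality and (6) give

$$w_i^{(j)}P_{ti}^2\le b_t^{(j)},\qquad\text{and hence}\qquad w_i^{(j)}Q_{ti}\le B_t^{(j)}.\tag{7}$$

**Lemma 3** (Adjacent scales). *For every $j\ge0$, $\ \Phi_j-\Phi_{j+1}\le2^{1-j}(2r+\ell_j)\|U\|_2^2$.*

*Proof.* Times with $a_t=0$ contribute nothing to $\Phi_j$ or $\Phi_{j+1}$, and we omit them from all sums. Define

$$\vartheta_t=\frac{a_t^\top N_{j+1}a_t}{a_t^\top N_ja_t}\in(0,1],\qquad c_t=2-\ln\vartheta_t,\qquad \pi_t=\frac{\rho_t^{(j)}}{1+\rho_t^{(j)}}=\frac{b_t^{(j)}}{1+B_t^{(j)}} .$$

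*Step 1: the decrease of the potential.* We have $b_t^{(j+1)}=\vartheta_tb_t^{(j)}/2$ and $B_{t-1}^{(j+1)}\le B_{t-1}^{(j)}$. Hence $\rho_t^{(j+1)}\ge\vartheta_t\rho_t^{(j)}/2$. For $z\le0$, the derivative of $z\mapsto\ln(1+\rho_t^{(j)}e^z)$ is at most $\pi_t$. Therefore

$$\ln(1+\rho_t^{(j)})-\ln(1+\rho_t^{(j+1)})\le\pi_t\ln(2/\vartheta_t)\le c_t\pi_t .$$

Setting $V=2^j\sum_t\eta_t^2c_t\pi_t$, we obtain

$$\Phi_j-\Phi_{j+1}\le2^{-j}V.\tag{8}$$

*Step 2: a test matrix.* Put $\omega_i=\lambda+w_i^{(j)}$ and

$$y_t=\frac{\eta_tN_j^{1/2}a_t}{\sqrt{1+B_t^{(j)}}},\qquad z_i=\sqrt{\omega_i}\,N_j^{-1/2}x_i,\qquad Z_{ti}=\langle y_t,z_i\rangle=\frac{\eta_t\sqrt{\omega_i}\,P_{ti}}{\sqrt{1+B_t^{(j)}}}.$$

Then $\sum_iz_iz_i^\top=I$, and so $\sum_iZ_{ti}^2=\|y_t\|^2=2^j\eta_t^2\pi_t$. By (7) and the choice of $\lambda$,

$$\omega_i(1+Q_{ti})\le1+1+B_t^{(j)}\le2\big(1+B_t^{(j)}\big).$$

Thus $|Z_{ti}|\le\sqrt2\,|U_{ti}|$. The two entries also have the same sign, so

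$$V=\sum_tc_t\|y_t\|^2=\sum_{t,i}c_tZ_{ti}^2\le\sqrt2\sum_{t,i}U_{ti}\langle c_ty_t,z_i\rangle.\tag{9}$$

*Step 3: a change of metric.* Let $\Xi=N_j^{-1/2}N_{j+1}N_j^{-1/2}$ and $\Omega=2I-\ln\Xi$. The eigenvalues of $\Xi$ lie in $(0,1]$, and

$$\mathrm{tr}\,\Omega=2r+\ell_j,\qquad \vartheta_t=\frac{y_t^\top\Xi y_t}{\|y_t\|^2}.$$

The function $z\mapsto1/(2-\ln z)$ is concave on $(0,1]$, because its second derivative is $\ln z/\big(z^2(2-\ln z)^3\big)$. Jensen's inequality in an eigenbasis of $\Xi$ gives

$$y_t^\top\Omega^{-1}y_t\le\|y_t\|^2/c_t.\tag{10}$$

For any vectors $y_t',z_i'\in\mathbb R^r$,

$$\sum_{t,i}U_{ti}\langle y'_t,z'_i\rangle\le\|U\|_2\Big(\sum_t\|y_t'\|^2\Big)^{1/2}\Big(\sum_i\|z_i'\|^2\Big)^{1/2}.$$

Choose $y'_t=c_t\Omega^{-1/2}y_t$ and $z'_i=\Omega^{1/2}z_i$. Then $\sum_t\|y'_t\|^2\le V$ by (10), and $\sum_i\|z_i'\|^2=\mathrm{tr}\,\Omega$. So (9) gives

$$V\le\sqrt2\,\|U\|_2\sqrt{V(2r+\ell_j)},$$

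that is, $V\le2(2r+\ell_j)\|U\|_2^2$. Substituting into (8) proves the lemma. $\square$

**Proof of Theorem 4.** If $i\notin H_j$, then $P_{ti}^2\le b_t^{(j)}$ for all $t$ by (7). Both parts of Lemma 2, together with (5), give $\sum_tU_{ti}^2\le\Gamma^2\Phi_j$.

The sets $H_j$ increase from $H_0=\emptyset$ and exhaust the columns. Writing $\Phi_j=\sum_{l\ge j}(\Phi_l-\Phi_{l+1})$ and exchanging sums of nonnegative terms, we get

$$\|U\|_F^2\le\Gamma^2\sum_{j\ge0}|H_{j+1}\setminus H_j|\,\Phi_j=\Gamma^2\sum_{j\ge0}|H_{j+1}|\,(\Phi_j-\Phi_{j+1}).$$

Lemmas 1 and 3 now yield

$$\mathrm{sr}(U)\le4\Gamma^2\sum_{j\ge0}\min\{r,2\ell_{j+1}\}(2r+\ell_j)\le4\Gamma^2\sum_{j\ge0}\big(4r\ell_{j+1}+r\ell_j\big)\le20\,\Gamma^2r^2\ln(2+K^2).\qquad\square$$

### B.2 Application to Adaptive Optimizers

**Proof of Theorem 1.** We verify (5). A common positive factor can be absorbed into the learning rates. We will use $\sqrt{1+Q}\le1+\sqrt Q\le\sqrt2\sqrt{1+Q}$.

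*RMSProp.* Take $P=\sqrt{1-\beta_2}\,D/\varepsilon$ and $\beta=\beta_2$. Then $Q_{ti}=v_{ti}/\varepsilon^2\le G^2/\varepsilon^2$, and $u_{ti}$ is a fixed multiple of $P_{ti}/(1+\sqrt{Q_{ti}})$. So (5) holds with $\Gamma=\sqrt2$.

*AdaGrad.* The same argument applies with $P=D/\varepsilon$, $\beta=1$ and $K^2=TG^2/\varepsilon^2$.

*Adam.* Take $P_{ti}=\sqrt{1-\beta_2}\,m_{ti}/\varepsilon$ and $\beta=\beta_2$. The matrices $P$ and $D$ have the same row space. Since $|m_{ti}|\le G$, we have $Q_{ti}\le G^2/\varepsilon^2$.

Fix $t$ and $i$, and equip sequences $(h_k)_{k\le t}$ with the norm

$$\Big((1-\beta_2)\sum_{k\le t}\beta_2^{t-k}h_k^2\Big)^{1/2}.$$

The sequence $(g_{ki})_k$ has norm $\sqrt{v_{ti}}$, and $(m_{ki})_k$ has norm $\varepsilon\sqrt{Q_{ti}}$. The delayed sequence $(m_{k-1,i})_k$ has norm at most $\varepsilon\sqrt{Q_{ti}/\beta_2}$. Applying the triangle inequality to $(1-\beta_1)g_k=m_k-\beta_1m_{k-1}$ gives

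$$\frac{1-q}{1-\beta_1}\,\varepsilon\sqrt{Q_{ti}}\le\sqrt{v_{ti}}\le\frac{1+q}{1-\beta_1}\,\varepsilon\sqrt{Q_{ti}} .$$

Since $q\ge\beta_1$ and $v_t\le\hat v_t\le v_t/(1-\beta_2)$, it follows that

$$\frac{1-q}{1-\beta_1}\ \le\ \frac{\sqrt{\hat v_{ti}}+\varepsilon}{\varepsilon\sqrt{1+Q_{ti}}}\ \le\ \frac{\sqrt2\,(1+q)}{(1-\beta_1)\sqrt{1-\beta_2}} .$$

Also, $\hat m_t$ is $m_t$ times a factor in $[1,1/(1-\beta_1)]$. Hence (5) holds with

$$\Gamma=\frac{\sqrt2\,(1+q)}{(1-q)(1-\beta_1)\sqrt{1-\beta_2}} .$$

In all three cases Theorem 4 gives the claim with $C=20\Gamma^2$. $\square$

**Proof of Corollary 1.** We may take the learning rate to be $1$. Primes denote the quantities obtained by feeding the rows of $D'$ into (1). The constants $C_1,c_1$ below depend only on $\beta_1,\beta_2$.

Entrywise,

$$u_t-u_t'=\frac{\hat m_t-\hat m_t'+u_t'\big(\sqrt{\hat v_t'}-\sqrt{\hat v_t}\big)}{\sqrt{\hat v_t}+\varepsilon}.$$

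By the preceding proof and $P_{ti}^2\le Q_{ti}$, the entries of $u_t'$ are bounded in terms of $\beta_1,\beta_2$. Both $(\hat m_t-\hat m'_t)^2$ and $(\sqrt{\hat v_t}-\sqrt{\hat v_t'})^2$ are at most

$$\sum_{l\le t}\max(\beta_1,\beta_2)^{t-l}(g_l-g_l')^2,$$

by Jensen's inequality and the triangle inequality respectively. Summing over all entries gives $\|U-U'\|_F\le C_1\|D-D'\|_F/\varepsilon$.

Next, $|u'_t|\ge|m'_t|/(G+\varepsilon)$ and $(1-\beta_1)g'_t=m'_t-\beta_1m'_{t-1}$, where $\beta_1=0$ for RMSProp. Hence $\|U'\|_F\ge c_1\|D'\|_F/(G+\varepsilon)$.

With $c=c_1/(2C_1)$, these bounds and Theorem 1 give

$$\|U-U'\|_F\le\frac{\|U'\|_F}{2\sqrt k}\le\frac{\|U'\|_2}2 .$$

So $\|U\|_F\le\frac32\|U'\|_F$ and $\|U\|_2\ge\frac12\|U'\|_2$. Therefore $\mathrm{sr}(U)\le9\,\mathrm{sr}(U')\le9k$. $\square$

### B.3 Spectrum of the Hard Matrix

**Lemma 4.** *The output $E$ of Algorithm 1 has rank at most $(2b-1)^p$ and entries of magnitude at most $e^{9pb^2J}$. For $k=Jb^{2p}$, it satisfies $\sigma_k(\phi(E))\ge\sigma_1(\phi(E))/2>0$.*

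*Proof.* *Signs and magnitudes.* Completing the square in (2) gives

$$A_1[(x,s),(y,s')]=2\cdot8^{(x+y)^2}\sum_{l=0}^{2b-2}s_ls_l'\,8^{-(l-x-y)^2}.$$

The terms of the sum with $l\ne x+y$ have total magnitude at most $2/7$. Hence this entry has sign $s_{x+y}s'_{x+y}$ and magnitude between $1$ and $3\cdot8^{4(b-1)^2}$.

*Spectrum of the sign matrix.* Let $N_1=2^{2b-1}$. Let $e_{x,l}$ be the vector whose entry at $(x',s)$ is $s_l/\sqrt{N_1}$ if $x'=x$, and $0$ otherwise. These vectors are orthonormal, and

$$\mathrm{sign}(A_1)=N_1\sum_{x,y}e_{x,x+y}\,e_{y,x+y}^\top .$$

Distinct pairs $(x,y)$ give distinct left vectors and distinct right vectors. So this is a singular value decomposition with $b^2$ equal singular values.

Put $N=N_1^p$. Then $A=A_1^{\otimes p}$ has order $b^pN$, rank at most $(2b-1)^p$, and entries of magnitude in $[1,W]$. Its sign matrix has exactly $b^{2p}$ nonzero singular values, all equal to $N$.

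*Rank and entries of $E$.* The block matrix in Step 2 is the Kronecker product of a rank-one matrix with $A$. Repeating rows and columns preserves rank. The entries have magnitude at most $aW\Lambda^{J-1}\le\Lambda^J$, and

$$\ln\Lambda=3\ln10+3p\ln b+p\ln3+4p(b-1)^2\ln8\le p\big(9+3(b-1)+9(b-1)^2\big)\le9pb^2 .$$

*Spectrum of $\phi(E)$.* Taking $c$ copies of a row or column has the same effect on the nonzero singular values as multiplying it by $\sqrt c$. So $\phi(E)$ has the same nonzero singular values as $a^JY$, where $Y$ has blocks

$$Y_{\alpha\gamma}=a^{\alpha-\gamma}\,\phi\big(a\Lambda^{\gamma-\alpha}A\big).$$

We compare $Y$ with $I_J\otimes\mathrm{sign}(A)$ entry by entry.

- If $\alpha=\gamma$, the difference is at most $1/a$, because $|\phi(z)-\mathrm{sign}(z)|=1/(1+|z|)$ for $z\neq0$.
- If $\gamma-\alpha=h\ge1$, the entries are at most $a^{-h}$ in magnitude, because $|\phi|\le1$.
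- If $\alpha-\gamma=h\ge1$, the entries are at most $a^{h+1}W\Lambda^{-h}\le a^{1-2h}\le a^{-h}$ in magnitude, because $|\phi(z)|\le|z|$.

Every absolute row sum and column sum of the difference is therefore at most

$$b^pN\Big(\frac1a+\frac2{a-1}\Big)\le\frac{3b^pN}{a-1}\le\frac N3 .$$

The same bound holds for its spectral norm. By Weyl's inequality, the largest $Jb^{2p}$ singular values of $Y$ lie in $[2N/3,\,4N/3]$. $\square$

### B.4 Realization by a Smooth Objective

We write $X\oplus0$ for the matrix $X$ with a zero row and a zero column appended.

**Lemma 5.** *Let $E$ have $d-1$ columns and entries of magnitude at most $G/\varepsilon$, and let $\zeta>0$. There are a smooth instance in $\mathbb R^d$ and a number $\nu>0$ with the following property. For Adam or RMSProp and every sufficiently small $\eta$, Assumption 1 holds, $\mathrm{rank}(D)\le\mathrm{rank}(E)+1$, and*

$$\Big\|\frac{\nu\eta}{\varepsilon^2}D^\top D-E^\top E\oplus0\Big\|_2\le\zeta,\qquad \Big\|\frac\nu\eta U^\top U-\phi(E)^\top\phi(E)\oplus0\Big\|_2\le\zeta.\tag{11}$$

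*Proof.* Scaling $F$, $G$ and $\varepsilon$ by a common factor leaves the iterates unchanged, so assume $\varepsilon=1$.

*The objective.* Let $e_1,\dots,e_n$ be the rows of $E$, and let $\mathcal V$ be their span. Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$, and a number $\kappa\in(0,G/2)$. Set

$$h(\tau)=\sum_{l=1}^n\chi(\tau-l+1)\,e_l,\qquad \nu=\phi(\kappa),\qquad z_*(\tau)=-\frac1\nu\int_0^\tau\phi(h(s))\,ds .$$

Write $\theta=(z,\tau)\in\mathbb R^{d-1}\times\mathbb R$, and define

$$F_0(z,\tau)=\langle h(\tau),z-z_*(\tau)\rangle+\int_0^\tau\langle h(s),z_*'(s)\rangle\,ds-\kappa\tau .$$

Its gradient is

$$\nabla F_0(z,\tau)=\big(h(\tau),\ \langle h'(\tau),z-z_*(\tau)\rangle-\kappa\big).\tag{12}$$

Let $S=n/\nu$, and consider the curve $\theta_*(s)=(z_*(\nu s),\nu s)$ for $0\le s\le S$. It starts at $0$, and by (12) it solves $\dot\theta=-\phi(\nabla F_0(\theta))$.

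The function $F_0$ depends only on the orthogonal projection of $\theta$ onto $\mathcal V\times\mathbb R$. Multiply it by a smooth, compactly supported function of this projection that equals $1$ near the projected curve. Call the product $F$. Then $(F,S)$ is a smooth instance, and $F=F_0$ near the curve. All gradients of $F$ lie in $\mathcal V\times\mathbb R$, which gives the rank bound.

*The small-step limit.* In this paragraph, implied constants may depend on $F,S,\beta_1,\beta_2$, but not on $t$ or $\eta$. Since $|u_t|\le|\hat m_t|=O(1)$, we have $g_l=g_t+O(\eta(t-l))$ for $l\le t$.

For Adam, $\hat m_t$ and $\hat v_t$ are averages of the $g_l$ and the $g_l^2$, with weights at most $\beta_1^{t-l}$ and $\beta_2^{t-l}$ respectively. The triangle inequality gives $\hat m_t=g_t+O(\eta)$ and $\sqrt{\hat v_t}=|g_t|+O(\eta)$. For RMSProp, the missing bias correction adds an error $O(\beta_2^t)$. In both cases

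$$u_t=\phi(\nabla F(\theta_t))+O(\eta+\beta_2^t).$$

So the run is Euler's method for the bounded Lipschitz field $-\phi\circ\nabla F$, with additional errors of total size $O(\eta)$. The discrete Gronwall inequality gives $\theta_t=\theta_*((t-1)\eta)+O(\eta)$ uniformly for $t\le T$.

For small $\eta$, (12) now shows that Assumption 1 holds. Put $\bar h(\tau)=(h(\tau),-\kappa)$. By convergence of Riemann sums, as $\eta\to0$,

$$\nu\eta\,D^\top D\to\int_0^n\bar h\,\bar h^\top d\tau,\qquad \frac\nu\eta\,U^\top U\to\int_0^n\phi(\bar h)\,\phi(\bar h)^\top d\tau .$$

*Choice of $\chi$ and $\kappa$.* Let $\kappa$ and the measure of $\{\tau\in(0,1):\chi(\tau)\ne1\}$ tend to $0$. The two integrals then tend to $E^\top E\oplus0$ and $\phi(E)^\top\phi(E)\oplus0$. Fix $\chi$ and $\kappa$ so that both are within $\zeta/2$ of these limits. Then (11) holds for all sufficiently small $\eta$. $\square$

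**Proof of Theorem 2.** Set

$$b=\Big\lfloor\frac{(r-1)^{1/p}+1}2\Big\rfloor,\qquad J=\Big\lfloor\frac{\ln(G/\varepsilon)}{9pb^2}\Big\rfloor .$$

Then $(2b-1)^p\le r-1$ and $(r-1)^{1/p}/3\le b\le r^{1/p}$. The hypothesis ensures $J\ge1$. Hence

$$J\ge\frac{\ln(G/\varepsilon)}{18p\,r^{2/p}},\qquad b^{2p}\ge\frac{r^2}{4\cdot9^p},$$

so $k=Jb^{2p}$ satisfies (4).

By Lemma 4, the matrix $E$ has rank at most $r-1$ and entries at most $G/\varepsilon$ in magnitude. Apply Lemma 5 to it. Eigenvalues are continuous and $\sigma_k(\phi(E))\ge\sigma_1(\phi(E))/2$. So for small enough $\zeta$, (11) gives $\sigma_k(U)\ge\sigma_1(U)/3$.

For statement 1, take $p=\lceil(\delta/3)\ln r\rceil$. Then $r^{2/p}\le e^{6/\delta}$, $\;9^p\le9r^{3\delta/4}$, and $p=O_\delta(\ln r)=O_\delta(r^{\delta/4})$.

For statement 2, take $p=\lceil\sqrt{\ln r}\rceil$. Then each of $p$, $9^p$ and $r^{2/p}$ is $e^{O(\sqrt{\ln r})}$.

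In both cases the claim follows from (4) and $\mathrm{sr}(U)\ge k/9$. $\square$

**Proof of Theorem 3.** Let $n=3^p$. For $x,y\in\mathbb F_3^p$ set

$$X_{xy}=\cos\big(2\pi\langle x,y\rangle/3\big),\qquad E_{xy}=\tfrac19+\tfrac89X_{xy}.$$

The entries of $X$ are $1$ and $-\frac12$, and the corresponding entries of $E$ are $1$ and $-\frac13$. Since $\phi(1)=\frac12$ and $\phi(-\frac13)=-\frac14$, we have $\phi(E)=X/2$.

Let $\mathcal F$ be the Fourier matrix of $\mathbb F_3^p$, so that $\mathcal F/\sqrt n$ is unitary. Let $\Pi$ be the permutation matrix of $y\mapsto-y$. Then $X=\mathcal F\,(I+\Pi)/2$, and $(I+\Pi)/2$ is an orthogonal projection of rank $(n+1)/2=d/2$. So $\phi(E)$ has exactly $d/2$ nonzero singular values, and they are equal.

The entries of $X$ sum to $n>0$. Therefore $\|E\|_2\ge\mathbf 1^\top E\mathbf 1/n\ge n/9$. Also $\|E\|_F\le n$, so $\mathrm{sr}(E)\le81$. Lemma 5 with a sufficiently small $\zeta$ completes the proof. $\square$

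### B.5 Lower Bound on the Sample Size

**Proof of Corollary 2.** Since $\sigma_k(U)\ge\sigma_1(U)/3$, the ellipsoid $\mathbb T(U)$ contains a $k$-dimensional ball of radius $R/3$. By comparing volumes, a maximal $(R/6)$-separated subset of this ball has at least $2^k$ points.

Let $n=2\lfloor k/2\rfloor$. To each $s\in\{\pm1\}^n$ with $\sum_is_i=0$, assign a distinct point $z_s$ of this subset. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ and support in $(-1,1)$. Define

$$\xi_i(\theta)=\sum_ss_i\,\psi\big(144\|\theta-z_s\|^2/R^2\big),\qquad f_i=F+A_0(2+\xi_i),$$

where

$$A_0=10\sup|F|+R\sup\|\nabla F\|+R^2\sup\|\nabla^2F\|_2 .$$

The bumps have disjoint supports. Hence $|\xi_i|\le1$, $\;\|\nabla\xi_i\|=O(1/R)$ and $\|\nabla^2\xi_i\|_2=O(1/R^2)$, with absolute constants. In particular each $f_i$ is positive. Since $\sum_i\xi_i=0$, we have $\bar f=F+2A_0$. Also $\hbar+MR+LR^2=O(A_0)$ and $m\ge1.9A_0$. This proves statements 1 and 2.

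Suppose at most $k/2$ weights are nonzero, and put $\bar\mu=\frac1n\sum_i\mu_i$. The support has at most $n/2$ elements, so some balanced $s$ equals $+1$ on all of it. At $z_s$ and at $z_{-s}$, the ratio of the weighted loss to $\bar f$ equals

$$\bar\mu\,\frac{F(z_s)+3A_0}{F(z_s)+2A_0}\qquad\text{and}\qquad\bar\mu\,\frac{F(z_{-s})+A_0}{F(z_{-s})+2A_0}$$

respectively. Since $|F|\le A_0/10$, the first fraction is at least $31/21$ and the second lies in $(0,11/21]$. For the first ratio to be at most $4/3$ we need $\bar\mu<1$. For the second to be at least $2/3$ we need $\bar\mu>1$. This contradiction proves statement 3. $\square$
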